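\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\PP{{\mathfrak P}}
\def\T{{\mathcal T}}
\def\A{{\mathcal A}}
\def\EE{{\mathcal E}}
\def\ep{\varepsilon}
\def\vp{\varphi}
\def\div{{\rm div}\,}
\def\be{\begin{equation}}
\def\en{\end{equation}}

\begin{document}

\title{OPTIMAL WEIGHTS IN ENERGY BOUNDS \\ FOR KANTOROVICH TRANSPORT DISTANCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $1<p<\infty$, we find all $\alpha,\beta \geq 0$ such that the distance $W_p(\mu,\nu)$
on $\R^n$ is always bounded by the dual Sobolev norm of $\nu-\mu$ with weight
$\alpha\mu+\beta\nu$. In particular, the weight $\mu$ in the energy bound of Peyre and Ledoux
may be replaced by $\mu+\nu$, with the same constant, if and only if $p \leq 2$.
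For $p \geq 2$, the maximal linear weights remain maximal among all continuous homogeneous
functions of the two densities. An extension to superlinear convex costs under a doubling
condition is also given.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Throughout, $\PP(\R^n)$ stands for the set of Borel probability measures on $\R^n$, $n \geq 1$,
and $1<p<\infty$, $q = p/(p-1)$. The Kantorovich distance $W_p(\mu,\nu) \in [0,\infty]$ is the
infimum of $(\E\,|Y-X|^p)^{1/p}$ over random vectors $X$ and $Y$ with distributions $\mu$ and $\nu$.
A standard way to estimate it is to compare it with a dual Sobolev norm
\be
\|\nu-\mu\|_{H^{-1,p}(\lambda)} = \sup\Big\{\int g\,d(\nu-\mu): \ g \in C_c^\infty(\R^n), \
\int |\nabla g|^q\,d\lambda \leq 1\Big\},
\en
where the weight $\lambda$ is a finite measure. A larger weight gives a smaller norm, and
replacing $\lambda$ by $c\lambda$ multiplies the norm by $c^{-1/q}$. The basic comparison is the
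following energy bound. It is due to R. Peyre for $p=2$ and to M. Ledoux for general $p$; we quote
it in the form given in \cite{B-G}.

\vskip4mm
{\bf Theorem 1.1} (\cite{P}, \cite{L}). {\sl If $\mu,\nu \in \PP(\R^n)$ have finite moments of
order $p$, then
\be
W_p(\mu,\nu) \leq p\,\|\nu-\mu\|_{H^{-1,p}(\mu)}.
\en
}

S. G. Bobkov and F. G\"otze \cite{B-G} have extended (1.2) to convex cost functions. Their proof,
like that of Ledoux, runs along the mixtures $(1-\theta(t))\mu + \theta(t)\nu$ and at one point
discards the term $\theta(t)\nu$, cf. the passage from (12.2) to (12.3) in \cite{B-G}. They also
introduce the norms with a general weight $\lambda$, but use only $\lambda = \mu$ in the transport
bounds. Two related estimates should be mentioned. For $p=2$, Ambrosio, Stra and Trevisan
(\cite{A-S-T}, Proposition 2.3) obtain the constant 1 when the weight is the logarithmic mean
of the two densities. This weight vanishes as soon as one of the densities does, so their bound
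does not contain (1.2). Borda and Cuenin \cite{B-C} give a variant of (1.2) on compact manifolds,
with the volume as the weight.

Here we determine how much of $\nu$ can be put back into the weight. If (1.2) is applied twice,
starting from $(\mu+\nu)/2$, one gets a bound with the weight $\mu+\nu$ and the constant $2^{1/q}p$.
The true constant is smaller, and it changes its form at $p=2$.

\vskip4mm
{\bf Theorem 1.2.} {\sl In every dimension, the best constant in the inequality
\be
W_p(\mu,\nu) \leq C_p\,\|\nu-\mu\|_{H^{-1,p}(\mu+\nu)}, \qquad \mu,\nu \in \PP(\R^n),
\en
is given by
$$
C_p = p \quad (1<p \leq 2), \qquad
C_p = \Big(\frac{2(p-1)}{1-2^{1-p}}\Big)^{1/q} \quad (p \geq 2).
$$
}

Thus, for $p \leq 2$ the whole measure $\nu$ may be added to the weight in (1.2) at no cost.
For example, $W_2(\mu,\nu) \leq 2\,\|\nu-\mu\|_{H^{-1,2}(\mu+\nu)}$. This is false for every $p>2$,
where $C_p>p$. Moreover, $C_p/p \rightarrow 2$ as $p \rightarrow \infty$.

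To describe all linear weights, we absorb the constant in $\lambda$ and put
$$
h(s) = \frac{s-s^p}{p-1} \quad (0 \leq s \leq 1), \qquad s_* = p^{-1/(p-1)}.
$$
The function $h$ is strictly increasing on $[0,s_*]$ and attains its maximum $p^{-q}$ at $s_*$.
Let $\A_p$ be the set of all pairs $\alpha,\beta \geq 0$ such that
$$
\alpha \leq h(s_0), \quad \beta \leq h(s_1) \quad \mbox{for some } \ s_0,s_1 \geq 0, \ \ s_0+s_1 \leq 1.
$$

\vskip2mm
{\bf Theorem 1.3.} {\sl Given $\alpha,\beta \geq 0$, the inequality
\be
W_p(\mu,\nu) \leq \|\nu-\mu\|_{H^{-1,p}(\alpha\mu+\beta\nu)}
\en
holds for all $\mu,\nu \in \PP(\R^n)$ if and only if $(\alpha,\beta) \in \A_p$.
}

\vskip4mm
Theorem 1.1 corresponds to the point $(p^{-q},0)$. If $p \leq 2$, then $s_* \leq 1/2$, and $\A_p$ is
the whole square $[0,p^{-q}]^2$. If $p>2$, the upper right corner of the square is cut off by the arc
$(h(s),h(1-s))$, $1-s_* \leq s \leq s_*$.

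One may hope to gain more from non-linear weights, such as the logarithmic mean. Let
$\Lambda:[0,\infty)^2 \rightarrow [0,\infty)$ be continuous and positive homogeneous of order 1.
The measure $\Lambda(\mu,\nu) = \Lambda(\frac{d\mu}{d\sigma},\frac{d\nu}{d\sigma})\,\sigma$ does not
depend on the choice of a dominating measure $\sigma$. We call such a function $\Lambda$
{\sl admissible}, if
$$
W_p(\mu,\nu) \leq \|\nu-\mu\|_{H^{-1,p}(\Lambda(\mu,\nu))} \quad \mbox{for all } \ \mu,\nu \in \PP(\R^n).
$$

\vskip2mm
{\bf Theorem 1.4.} {\sl Let $\Lambda$ be admissible.

\vskip1mm
$a)$ The pair $(\Lambda(1,0),\Lambda(0,1))$ belongs to $\A_p$.

\vskip1mm
$b)$ Let $p \geq 2$ and $1-s_* \leq s \leq s_*$. If $\Lambda(1,0) \geq h(s)$ and
$\Lambda(0,1) \geq h(1-s)$, then
$$
\Lambda(u,v) \leq h(s)\,u + h(1-s)\,v \quad \mbox{for all } \ u,v \geq 0.
$$

$c)$ If $\Lambda(e^{y/2},e^{-y/2}) = 1 + cy^2 + o(y^2)$ as $y \rightarrow 0$, then $c \leq (3-p)/24$.
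}

\vskip4mm
Consider the case $p=2$. Peyre's inequality and its mirror image have the weights $\mu/4$ and $\nu/4$.
By Theorem 1.3 and $b)$, their sum is the largest admissible weight which dominates both of them.
By $c)$, the logarithmic mean, for which $c = 1/24$, cannot be improved to the second order near
the diagonal. For $p<2$, we do not claim that $p^{-q}(\mu+\nu)$ is maximal among non-linear weights.

Finally, let $L$ be a finite convex function on $\R^n$, vanishing at the origin and positive
elsewhere, such that
\be
\lim_{|x| \rightarrow \infty} \frac{L(x)}{|x|} = \infty, \qquad
L(rx) \leq r^p L(x) \quad (r \geq 1, \ x \in \R^n).
\en
Every cost function in Theorems 1.2--1.3 of \cite{B-G} satisfies (1.5) with $p = \Phi_L'(1+)$, where
$\Phi_L(r) = \sup_{x \neq 0} L(rx)/L(x)$, cf. Proposition 7.1 there. Put
$\T_L(\mu,\nu) = \inf \E\,L(Y-X)$ with $X$ and $Y$ as before. (If $L$ is not even, this is the
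orientation used in the duality formula (3.2) of \cite{B-G}.) The norm $\|\nu-\mu\|_{H^{-1,L}(\lambda)}$
is defined by (1.1) with $L^*(\nabla g)$ in place of $|\nabla g|^q$, where $L^*$ is the Legendre
transform. We also use the energy
$$
\EE_L(\lambda) = \sup_{g \in C_c^\infty(\R^n)} \Big[\int g\,d(\nu-\mu) - \int L^*(\nabla g)\,d\lambda\Big].
$$

\vskip2mm
{\bf Theorem 1.5.} {\sl Under $(1.5)$, for all $\mu,\nu \in \PP(\R^n)$,
\be
\T_L(\mu,\nu) \, \leq \, (C_p^p+1)\,\EE_L(\mu+\nu) \, \leq \,
(C_p^p+1)\,\Phi_L\big(\|\nu-\mu\|_{H^{-1,L}(\mu+\nu)}\big).
\en
If $L$ is positive homogeneous of order $p$, one may replace $C_p^p+1$ by $C_p^p$.
}

\vskip4mm
For $L(x) = |x|^p$, the first inequality fails with any constant smaller than $C_p^p$. We do not know
whether the additional 1 is needed for general $L$.

The upper bounds are proved for the coupling generated by the flow of Dacorogna and Moser \cite{D-M},
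cf. also \cite{S}. The flux along the linear interpolation does not depend on time. Consequently, of
two particles passing through the same point, the later one has travelled farther. We exploit this
ordering by means of a special functional, in the spirit of Burkholder's method for martingales \cite{Bu}.

Sections 2--3 reduce the problem to smooth densities on a torus. The special functional is studied
in Section 4 and applied to the flow in Section 5. The examples responsible for the lower bounds are
constructed in Sections 6--7. In Section 8 we assemble the proofs of Theorems 1.2--1.5 and record
a consequence for centered averages on the line.

\vskip5mm
\section{{\bf Energy and Dual Sobolev Norms}}

\noindent
In this section and the next, $L$ is as in (1.5). In particular, $L^*$ is finite, continuous and
non-negative, with $L^*(0)=0$.

\vskip4mm
{\bf Proposition 2.1.} {\sl For any finite measure $\lambda$, we have
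$\EE_L(\lambda) \leq \Phi_L(\|\nu-\mu\|_{H^{-1,L}(\lambda)})$. If $L(x) = |x|^p$, then
$\EE_L(\lambda) = \|\nu-\mu\|_{H^{-1,p}(\lambda)}^p$.
}

\vskip3mm
{\bf Proof.} Let $c = \|\nu-\mu\|_{H^{-1,L}(\lambda)}$. We may assume that $0<c<\infty$, since $c=0$
forces $\mu=\nu$. It suffices to show that $\int L^*(\nabla g)\,d\lambda \geq I$ whenever
$I = \int g\,d(\nu-\mu)$ exceeds $\Phi_L(c)$. Take $\Phi_L(c) < I' < I$. From
$L(cx) \leq \Phi_L(c)L(x)$ and the convexity of $L^*$,
$$
L^*(y) \, \geq \, \Phi_L(c)\,L^*\big(cy/\Phi_L(c)\big) \, \geq \, I'\,L^*(cy/I').
$$
The integral of $cg/I'$ over $\nu-\mu$ is greater than $c$, so that $\int L^*(c\nabla g/I')\,d\lambda > 1$.
Hence $\int L^*(\nabla g)\,d\lambda \geq I'$, and we let $I' \uparrow I$.

If $L(x) = |x|^p$, then $L^*(y) = (p-1)(|y|/p)^q$. The second claim follows by replacing $g$ with $tg$
and maximizing over $t \geq 0$.
\qed

\vskip5mm
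\section{{\bf Smoothing and Reduction to the Torus}}

\noindent
Given an integer $N \geq 1$, let $\TT = \R^n/N\Z^n$, and let $K$ be the periodization of the centered
Gaussian density with covariance matrix $N^{-1}\,{\rm Id}$. For $\mu,\nu \in \PP(\R^n)$, the functions
$f_0 = K*\mu$ and $f_1 = K*\nu$ are smooth positive probability densities on $\TT$.

\vskip4mm
{\bf Proposition 3.1.} {\sl Let $\lambda = \alpha\mu+\beta\nu$ with $\alpha,\beta>0$, and put
$\ell = \alpha f_0+\beta f_1$. If $\EE_L(\lambda)$ is finite, there is a smooth vector field $w$ on $\TT$
such that
$$
\div w = f_0-f_1, \qquad \int_\TT L(w/\ell)\,\ell\,dx \leq \EE_L(\lambda).
$$
}

{\bf Proof.} The linear functional $\nabla g \mapsto \int g\,d(\nu-\mu)$, $g \in C_c^\infty(\R^n)$, is
majorized by the convex functional $V \mapsto \EE_L(\lambda) + \int L^*(V)\,d\lambda$ on $C_0(\R^n;\R^n)$.
The latter is bounded on the unit ball. By the Hahn--Banach and Riesz theorems, there is a finite vector
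measure $J$ such that
\be
\int \langle \nabla g,dJ\rangle = \int g\,d(\nu-\mu), \qquad
\int \langle V,dJ\rangle \leq \EE_L(\lambda) + \int L^*(V)\,d\lambda.
\en
Using cut-off functions, we extend (3.1) to bounded smooth $g$ with bounded gradient and to bounded
continuous $V$.

Put $w = K*J$. The choice $g = K(x-\cdot)$ gives $\div w = f_0-f_1$. Given a bounded Borel field $V$
on $\TT$, apply (3.1) to the field $\int_\TT K(x-\cdot)V(x)\,dx$. By Jensen's inequality for $L^*$,
$$
\int_\TT \big[\langle V,w/\ell\rangle - L^*(V)\big]\,\ell\,dx \leq \EE_L(\lambda).
$$
If $V(x)$ is the subgradient of $L$ of least length at the point $w(x)/\ell(x)$, the expression in
brackets equals $L(w/\ell)$.
\qed

\vskip4mm
{\bf Proposition 3.2.} {\sl Suppose that, for every $N$, there exist a random point $X$ of $\TT$ with
density $f_0$ and a random vector $\Delta$ in $\R^n$ such that the point $X+\Delta$ of $\TT$ has density
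$f_1$ and $\E\,L(\Delta) \leq B$. If the finite constant $B$ does not depend on $N$, then
$\T_L(\mu,\nu) \leq B$.
}

\vskip3mm
{\bf Proof.} Write $\Delta_N$ for $\Delta$, and let $X_N$, $Y_N$ be the representatives of $X$ and
$X+\Delta$ in the cube $[-N/2,N/2)^n$. Their distributions converge weakly to $\mu$ and $\nu$. The
sequence $\Delta_N$ is tight, since $L$ tends to infinity. Thus $X_N+\Delta_N-Y_N$ is tight. As this
vector belongs to $N\Z^n$, it vanishes with probability tending to 1. Any weak limit point of
$(X_N,Y_N,\Delta_N)$ therefore has the form $(X,Y,Y-X)$, and $\E\,L(Y-X) \leq B$ by lower semi-continuity.
\qed

\vskip5mm
\section{{\bf An Extremal Problem for Monotone Functions}}

\noindent
We shall need two types of pairs $(\alpha,\beta)$. Each comes with parameters $b>1$ and $0<r \leq 1$,
and with the function
$$
R(t) = 1-(1-r)(1-t)^{1/p}, \qquad 0 \leq t \leq 1.
$$

{\sl Type I.} Here $\alpha = h(s)$ and $\beta = h(1-s)$ with $0<s<1$. We take $b = s^{1-p}$ and $r=1$,
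so that $R \equiv 1$.

\vskip1mm
{\sl Type II.} Here $1<p<2$ and $\alpha = \beta = p^{-q}$. We take $b=p$ and choose $r \in (0,1)$ to satisfy
\be
(1+r)^{p-1}\int_0^1 R^{1-p}\,dt = p.
\en
Such a value exists. Indeed, the left-hand side is continuous in $r \in [0,1]$, because $R(t) \geq t/p$
and $p<2$. At $r=1$ it equals $2^{p-1}<p$. At $r=0$ we have $R(t) \leq t$, so it is at least $1/(2-p)>p$.

\vskip1mm
Let $z:[0,1] \rightarrow [0,\infty)$ be continuous, non-decreasing, and not identically zero. Define
\be
U(z) = \max_{a \geq 0}\, G(z,a), \qquad G(z,a) = \int_0^1 R^{1-p}\,(z+ra)^p\,dt - br a^p.
\en
Since $R \geq r$, we have $G(z,a) \leq r\,[(a+z(1)/r)^p - ba^p]$. At $a=0$, both $G$ and $\partial_a G$
are positive. Hence the maximum is attained, and every point of maximum satisfies $0 < a \leq Cz(1)$ with
$C = C(p,b,r)$, as well as
\be
\int_0^1 R^{1-p}\,(z+ra)^{p-1}\,dt = b a^{p-1}.
\en

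\vskip2mm
{\bf Proposition 4.1.} {\sl Let $(\alpha,\beta)$ be of type I or II, and let $a$ be a point of maximum in
$(4.2)$. Put $Q = (z+ra)/R$ and
\begin{eqnarray*}
D_0 & = & (b-1)\,r a^p + (p-1)\int_0^1 (1-t)\,R'\,Q^p\,dt, \\
D_1 & = & (z(1)+ra)^p - z(1)^p - br a^p + (p-1)\int_0^1 t\,R'\,Q^p\,dt.
\end{eqnarray*}
Then $D_0 \geq (p-1)\,b^q a^p\,\alpha$ and $D_1 \geq (p-1)\,b^q a^p\,\beta$.
}

\vskip3mm
{\bf Proof.} By homogeneity, let $a=1$. Note that $(y+r)^p-y^p$ increases in $y \geq 0$.

For type I, we have $R'=0$ and $b^q = s^{-p}$. Thus $D_0 = s^{1-p}-1 = (p-1)\,b^q h(s)$. By (4.3) and
the monotonicity of $z$, we get $z(1)+1 \geq 1/s$, so that
$$
D_1 \, \geq \, s^{-p}\,\big(1-(1-s)^p-s\big) \, = \, (p-1)\,b^q\,h(1-s).
$$

For type II, we need to show that $D_0 \geq p-1$ and $D_1 \geq p-1$. By (4.3) and H\"older's inequality,
$$
p \, = \int_0^1 Q^{p-1}\,dt \, \leq \,
\Big(\int_0^1 (1-t)^{1/p}\,Q^p\,dt\Big)^{1/q}\,\Big(\int_0^1 (1-t)^{-1/q}\,dt\Big)^{1/p}.
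$$
The last integral equals $p$, hence $\int_0^1 (1-t)^{1/p}\,Q^p\,dt \geq p$. Since
$(1-t)R' = \frac{1-r}{p}\,(1-t)^{1/p}$, it follows that
$$
D_0 \geq (p-1)\,r + (p-1)(1-r) = p-1.
$$

To estimate $D_1$, introduce the measure $d\pi = \frac{1}{p}\,(1+r)^{p-1}R^{1-p}\,dt$ on $[0,1]$, which
has total mass 1 by (4.1). Then (4.3) reads $\int (z+r)^{p-1}\,d\pi = (1+r)^{p-1}$. Therefore
\be
z(1) \geq 1, \qquad \int (z+r)^p\,d\pi \geq (1+r)^p.
\en
Next,
$$
\frac{R(t)}{tR'(t)} = \frac{p}{1-r}\cdot\frac{(1-t)^{1/q}-(1-r)(1-t)}{t}.
$$
The last numerator is concave and is positive at $t=0$, so this ratio decreases on $(0,1)$. Thus both
$tR'/R$ and $(z+r)^p$ are non-decreasing. By Chebyshev's integral inequality and (4.4),
$$
\int \frac{tR'}{R}\,(z+r)^p\,d\pi \, \geq \, (1+r)^p \int \frac{tR'}{R}\,d\pi.
$$
Returning to the Lebesgue measure, integrating by parts, and using (4.1), we obtain
\begin{eqnarray*}
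(p-1)\int_0^1 tR'\,Q^p\,dt
 & \geq & (1+r)^p\,(p-1)\int_0^1 tR'R^{-p}\,dt \\
 & = & (1+r)^p\,\Big(\int_0^1 R^{1-p}\,dt - 1\Big) \ = \ p(1+r)-(1+r)^p.
\end{eqnarray*}
Together with $z(1) \geq 1$, this gives
$$
D_1 \, \geq \, (1+r)^p - 1 - pr + p(1+r) - (1+r)^p \, = \, p-1.
$$
\qed

\vskip5mm
\section{{\bf Integrals along the Dacorogna--Moser Flow}}

\noindent
Let $f_0,f_1$ be smooth positive probability densities on $\TT$, and let $w$ be a smooth field with
$\div w = f_0-f_1$. Put $f_t = (1-t)f_0+tf_1$ and consider the flow of diffeomorphisms
$$
\frac{d}{dt}\,X_t = \frac{w(X_t)}{f_t(X_t)}, \qquad 0 \leq t \leq 1,
$$
started at a random point $X_0$ with density $f_0$. Since $\partial_t f_t + \div w = 0$, the point $X_t$
has density $f_t$. Given a continuous function $k \geq 0$ on $\TT$, put
$$
Z_k = \int_0^1 \frac{k(X_t)}{f_t(X_t)}\,dt.
$$
In particular, $\E\,Z_k = \int_\TT k\,dx$. The next bound on the $p$-th moment is the main step.

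\vskip4mm
{\bf Proposition 5.1.} {\sl If $(\alpha,\beta)$ is of type I or II, then
\be
\E\,Z_k^p \leq \int_\TT k^p\,(\alpha f_0+\beta f_1)^{1-p}\,dx.
\en
}

{\bf Proof.} By uniform approximation, we may assume that $k$ is smooth and positive. Define a smooth
function $z$ on $\TT \times [0,1]$ by requiring that $z(X_t,t) = \int_0^t k(X_\tau)/f_\tau(X_\tau)\,d\tau$
on every trajectory. Then $\E\,Z_k^p = \int_\TT z(x,1)^p f_1(x)\,dx$, and
\be
f_t\,\partial_t z + \langle w,\nabla z\rangle = k, \qquad z(x,0)=0.
\en
Neither $w$ nor $k$ depends on $t$. Differentiating (5.2) in $t$, we find that $y = \partial_t z$ satisfies
$$
\frac{d}{dt}\,y(X_t,t) = \frac{f_0-f_1}{f_t}(X_t)\ y(X_t,t), \qquad y(x,0) = \frac{k(x)}{f_0(x)} > 0.
$$
Hence $y>0$ everywhere, so that $t \mapsto z(x,t)$ is increasing for each fixed $x$.

We may therefore put $u(x) = U(z(x,\cdot))$. The maximum in (4.2) may be restricted to a bounded interval
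independent of $x$, so $u$ is Lipschitz. Fix a point $x$ where $u$ is differentiable, together with
a corresponding point of maximum $a$, and write
$$
F(t,\zeta) = R(t)^{1-p}\,(\zeta+ra)^p - br a^p.
$$
The function $x' \mapsto u(x') - G(z(x',\cdot),a)$ is non-negative and vanishes at $x$. Consequently,
$\nabla u(x) = \int_0^1 \partial_\zeta F\ \nabla z\,dt$. Here and below, $F$ and its partial derivatives
are evaluated at $(t,z(x,t))$. Using (5.2) and the absolute continuity of $R$, we get at the point $x$
\begin{eqnarray*}
\div(uw)
 & = & \int_0^1 \big[\partial_\zeta F\,(k-f_t\,\partial_t z) - F\,\partial_t f_t\big]\,dt \\
 & = & k\int_0^1 \partial_\zeta F\,dt - f_1\,F(1,z(x,1)) + f_0\,F(0,0) + \int_0^1 f_t\,\partial_t F\,dt.
\end{eqnarray*}
By (4.3), $\int_0^1 \partial_\zeta F\,dt = pb a^{p-1}$. In addition, $F(0,0) = -(b-1)ra^p$ and
$\partial_t F = -(p-1)R'Q^p$. In the notation of Proposition 4.1, the identity becomes
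$$
\div(uw) + f_1\,z(x,1)^p \, = \, pb a^{p-1}k - f_0 D_0 - f_1 D_1.
$$
Put $\ell = \alpha f_0+\beta f_1$. By Proposition 4.1 and Young's inequality, the right-hand side is at most
$$
pb a^{p-1}k - (p-1)\,b^q a^p\,\ell \, \leq \, k^p\,\ell^{1-p}.
$$
This bound holds almost everywhere on $\TT$. The divergence of the Lipschitz field $uw$ has integral zero,
and (5.1) follows.
\qed

\vskip4mm
Now consider the displacement $\Delta = \int_0^1 w(X_t)/f_t(X_t)\,dt$. It is a random vector in $\R^n$
such that $X_1 = X_0+\Delta$ on $\TT$.

\vskip4mm
{\bf Corollary 5.2.} {\sl Let $(\alpha,\beta)$ be of type I or II, and let $\ell = c\,(\alpha f_0+\beta f_1)$
with $c>0$. Under $(1.5)$,
$$
\E\,L(\Delta) \leq (c^{p-1}+1)\int_\TT L(w/\ell)\,\ell\,dx.
$$
If $L$ is positive homogeneous of order $p$, the constant may be replaced by $c^{p-1}$.
}

\vskip3mm
{\bf Proof.} Put $v = w/\ell$, $\omega = L(v)^{1/p}$, $k = \omega\ell$, and fix a trajectory. Note that
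$w=0$ wherever $\omega=0$. So, if $Z_k=0$, then $\Delta=0$. Otherwise, $\Delta$ is the mean value of the
vectors $Z_k\,v(X_t)/\omega(X_t)$ with respect to the probability measure $k(X_t)\,dt/(Z_k f_t(X_t))$
on $[0,1]$. By (1.5) and convexity, $L(\theta x) \leq (\theta^p+\theta)L(x)$ for all $\theta \geq 0$. Thus
$$
L(Z_k\,v/\omega) \leq Z_k^p + Z_k\,\omega^{p-1},
$$
and Jensen's inequality yields $L(\Delta) \leq Z_k^p + Z_{\omega^p\ell}$. In the homogeneous case, the last
term is absent. By (5.1), $\E\,Z_k^p \leq c^{p-1}\int_\TT \omega^p\ell\,dx$, while
$\E\,Z_{\omega^p\ell} = \int_\TT \omega^p\ell\,dx$.
\qed

\vskip5mm
\section{{\bf Averages over Moving Intervals}}

\noindent
We turn to the lower bounds. For measures supported on a coordinate axis, the norm (1.1) computed in $\R^n$
does not exceed the one computed on the axis. Hence a function $\Lambda$ which is admissible in $\R^n$ is
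admissible in $\R$, and it is enough to construct examples on the line. They come from averaging operators
of Hardy--Steklov type (for such operators, cf. \cite{H-S}).

Let $m_0>m_1$ be continuous, non-decreasing, piecewise $C^1$ functions on an interval $[\tau_0,\tau_1]$.
We assume that the function $\ell = \Lambda(m_0',m_1')$ is either positive or identically zero on each piece.
Given a positive, bounded, piecewise continuous function $\vp$ on $[m_1(\tau_0),m_0(\tau_1)]$, put
$$
M(\tau) = \frac{1}{m_0(\tau)-m_1(\tau)}\int_{m_1(\tau)}^{m_0(\tau)} \vp(m)\,dm.
$$

\vskip2mm
{\bf Proposition 6.1.} {\sl If $\Lambda$ is admissible, then
\be
\int_{\tau_0}^{\tau_1} M^q\,\Lambda(m_0',m_1')\,d\tau \, \leq \, \int_{m_1(\tau_0)}^{m_0(\tau_1)} \vp^q\,dm.
\en
}

{\bf Proof.} After an affine change of the variable $m$, we have $m_1(\tau_0)=0$ and $m_0(\tau_1)=1$.
Denote the left-hand side of (6.1) by $I$, and put
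$$
x(\tau) = \int_{\tau_0}^\tau \frac{M^{q-1}\,\ell}{m_0-m_1}\,d\tau'.
$$
For $0<m<1$, the set $\{\tau: m_1(\tau)<m<m_0(\tau)\}$ is a non-empty interval. Its endpoints
$\sigma_0(m) \leq \sigma_1(m)$ are non-decreasing in $m$. Let $\mu$ and $\nu$ be the distributions of
$x(\sigma_0)$ and $x(\sigma_1)$ under the Lebesgue measure on $(0,1)$. This coupling is monotone, hence optimal.
So $W_p(\mu,\nu) = \|d\|_p$ for $d = x(\sigma_1)-x(\sigma_0)$. By Fubini's theorem,
\be
I \, = \int_{\tau_0}^{\tau_1} M\,(m_0-m_1)\,x'\,d\tau \, = \int_0^1 \vp(m)\,d(m)\,dm \, \leq \,
\|\vp\|_q\,W_p(\mu,\nu).
\en
In the same way, for any smooth $g$,
$$
\int g\,d(\nu-\mu) \, = \int_{\tau_0}^{\tau_1} g'(x(\tau))\,M^{q-1}\ell\,d\tau \, \leq \,
I^{1/p}\,\Big(\int_{\tau_0}^{\tau_1} |g'(x(\tau))|^q\,\ell\,d\tau\Big)^{1/q}.
$$
On $(\tau_0,\tau_1)$, the distribution of $\sigma_i$ has density $m_i'$. Inside a piece where $\ell>0$, the
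function $x$ is strictly increasing and takes values that it takes nowhere else. Therefore $\Lambda(\mu,\nu)$
dominates the image of $\ell\,d\tau$ under $x$, and
$\|\nu-\mu\|_{H^{-1,p}(\Lambda(\mu,\nu))} \leq I^{1/p}$. By admissibility and (6.2),
$I \leq \|\vp\|_q\,I^{1/p}$, which is (6.1).
\qed

\vskip5mm
\section{{\bf Two Families of Examples}}

\noindent
In the first family, the interval $[m_1,m_0]$ shrinks from the left to $[0,1]$ and then grows to the right.
On each side we use the power functions familiar from Hardy's inequality. The two sides compete for the same
middle interval, and this is the source of the restriction $s_0+s_1 \leq 1$.

\vskip4mm
{\bf Proposition 7.1.} {\sl If $\Lambda$ is admissible, then $\Lambda(1,0) = h(s_0)$ and
$\Lambda(0,1) = h(s_1)$ for some $s_0,s_1 \in [0,s_*]$ with $s_0+s_1 \leq 1$. If $s_0+s_1=1$, then
$\Lambda(u,v) \leq h(s_0)u+h(s_1)v$ for all $u,v \geq 0$.
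}

\vskip3mm
{\bf Proof.} Put $\alpha = \Lambda(1,0)$ and $\beta = \Lambda(0,1)$. Fix $u,v,\ep \geq 0$ and a large $T$.
Let the point $(m_0,m_1)$ run along the polygonal line with vertices
$$
(1,\,1-T), \qquad (1,\,-\ep v), \qquad (1+\ep u,\,0), \qquad (T,\,0).
$$
Given $\gamma_0,\gamma_1 \in (0,1/p)$, take
$$
\vp(m) = \left\{\begin{array}{ll}
\gamma_1\,(1-m)^{\gamma_1-1}, & m<0, \\
1, & 0 \leq m \leq 1, \\
\gamma_0\,m^{\gamma_0-1}, & m>1.
\end{array}\right.
$$
Then $M = (1-m_1)^{\gamma_1-1}$ on the first side, and $M = m_0^{\gamma_0-1}$ on the third. On the second side,
$[m_1,m_0]$ contains $[0,1]$, so that $M \geq (1+\ep u+\ep v)^{-1}$. With
$I_i = \int_1^T m^{(\gamma_i-1)q}\,dm$, the inequality (6.1) implies
$$
\alpha\,(I_0-\ep u) + \beta\,(I_1-\ep v) + \frac{\ep\,\Lambda(u,v)}{(1+\ep u+\ep v)^q}
 \, \leq \, 1+\gamma_0^q I_0+\gamma_1^q I_1.
$$
Letting $T \rightarrow \infty$, we get
\be
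\frac{\alpha-\gamma_0^q}{q-1-q\gamma_0} + \frac{\beta-\gamma_1^q}{q-1-q\gamma_1} +
\ep\,\Big[\frac{\Lambda(u,v)}{(1+\ep u+\ep v)^q} - \alpha u - \beta v\Big] \, \leq \, 1.
\en

As $\gamma_i \uparrow 1/p$, the corresponding denominator decreases to zero. Hence $\alpha,\beta \leq p^{-q}$,
and we may write $\alpha = h(s_0)$, $\beta = h(s_1)$ with $s_i \in [0,s_*]$. If $0<s<s_*$, then
$\gamma = s^{p-1}$ lies in $(0,1/p)$ and
$$
h(s)-\gamma^q = s\,(q-1-q\gamma).
$$
Letting $s \uparrow s_0$, or $\gamma_0 \downarrow 0$ in the case $s_0=0$, we see that the supremum of the first
fraction in (7.1) is at least $s_0$. Likewise, that of the second one is at least $s_1$. Thus
$$
s_0+s_1 + \ep\,\Big[\frac{\Lambda(u,v)}{(1+\ep u+\ep v)^q} - \alpha u - \beta v\Big] \, \leq \, 1.
$$
For $\ep=0$ this is the first claim. If $s_0+s_1=1$, divide by $\ep$ and let $\ep \downarrow 0$.
\qed

\vskip4mm
The failure of the constant $p$ in (1.3) can also be checked by hand. For $p=3$ and small $\delta>0$, take
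$\mu$ to be the sum of an atom of mass $\delta^{-8/3}$ at the point $-1+\delta$ and of the measure with density
$\frac{8}{3}\,(1-x)^{-11/3}$ on $(0,1-\delta)$. Let $\nu$ be its reflection about the origin. We omit the
normalization, which does not affect (1.3). The distribution functions of $\mu$ and $\nu$ differ by
$(1-|x|)^{-8/3}$ for $|x|<1-\delta$. As $\delta \rightarrow 0$, we find that $W_3^3(\mu,\nu) \rightarrow 24$,
while $\|\nu-\mu\|_{H^{-1,3}(\mu+\nu)}^3 \leq 27/32$. The ratio of these numbers is $C_3^3 = 256/9 > 27$.

In the second family, the two densities are close to each other.

\vskip4mm
{\bf Proposition 7.2.} {\sl If $\Lambda$ is admissible and $\Lambda(e^{y/2},e^{-y/2}) = 1+cy^2+o(y^2)$ as
$y \rightarrow 0$, then $c \leq (3-p)/24$.
}

\vskip3mm
{\bf Proof.} Put $\psi(\tau) = \sqrt{1+\tau^2}$ and $m(\tau) = \int_0^\tau e^{\psi}$. For small $\ep>0$, take
$$
m_0(\tau) = m(\tau+\ep/2), \qquad m_1(\tau) = m(\tau-\ep/2), \qquad \vp(m(\tau)) = e^{(1-p)\psi(\tau)}.
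$$
Then $\ell>0$. Applying (6.1) on growing intervals, we get
\be
\int_{-\infty}^\infty M^q\,\ell\,d\tau \leq \int_{-\infty}^\infty e^{(1-p)\psi}\,d\tau.
\en
All derivatives of $\psi$ are bounded. Hence, for a fixed real $\theta$, the mean value of $e^{\theta\psi}$ over
$[\tau-\ep/2,\tau+\ep/2]$ equals
$e^{\theta\psi}\,(1+\frac{\ep^2}{24}\,(\theta\psi''+\theta^2\psi'^2)+O(\ep^4))$, uniformly in $\tau$. The function
$M$ is the ratio of these mean values for $\theta = 2-p$ and $\theta=1$. Thus, uniformly in $\tau$,
\begin{eqnarray*}
q\log M & = & -p\psi - \frac{p\,\ep^2}{24}\,\big(\psi''+(3-p)\,\psi'^2\big) + o(\ep^2), \\
\log \ell & = & \psi + \ep^2\,\Big(\frac{1}{8}\,\psi''+c\,\psi'^2\Big) + o(\ep^2).
\end{eqnarray*}
Inserting this in (7.2) and letting $\ep \rightarrow 0$, we arrive at
$$
\int_{-\infty}^\infty \Big[\frac{3-p}{24}\,\psi'' + \Big(c-\frac{p(3-p)}{24}\Big)\psi'^2\Big]\,
e^{(1-p)\psi}\,d\tau \leq 0.
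$$
Since $\int \psi''\,e^{(1-p)\psi} = (p-1)\int \psi'^2\,e^{(1-p)\psi}$, the left-hand side is a positive multiple
of $c-(3-p)/24$.
\qed

\vskip5mm
\section{{\bf Proofs of Theorems 1.2--1.5}}

{\bf Proof of Theorem 1.3.} The necessity is Proposition 7.1 for $\Lambda(u,v) = \alpha u+\beta v$.

For the sufficiency, observe that every pair in $\A_p$ is dominated coordinatewise by a pair of type I or II.
For $p<2$, this holds because $h \leq p^{-q}$. For $p \geq 2$, first replace $s_i$ by $\min(s_i,s_*)$, which does
not decrease $h(s_i)$. Then increase $s_0$ and $s_1$ within $[0,s_*]$ until their sum is 1, which is possible
since $s_* \geq 1/2$.

So let $(\alpha,\beta)$ be of type I or II, and assume that the right-hand side of (1.4) is finite. Take
$L(x) = |x|^p$. For every $N$, Proposition 3.1 and Corollary 5.2 with $c=1$ provide a displacement with
$\E\,|\Delta|^p \leq \EE_L(\alpha\mu+\beta\nu)$. Propositions 3.2 and 2.1 then give (1.4).
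\qed

\vskip4mm
{\bf Proof of Theorem 1.2.} The inequality (1.3) with a constant $C$ is the same as (1.4) with
$\alpha = \beta = C^{-q}$. The largest $\alpha$ such that $(\alpha,\alpha) \in \A_p$ is $h(\min(s_*,1/2))$.
It equals $p^{-q}$ for $p \leq 2$ and $(1-2^{1-p})/(2(p-1))$ for $p \geq 2$.
\qed

\vskip4mm
{\bf Proof of Theorem 1.4.} The assertions $a)$ and $c)$ are contained in Propositions 7.1 and 7.2. Under the
assumptions of $b)$, the numbers from Proposition 7.1 satisfy $s_0 \geq s$ and $s_1 \geq 1-s$, because $h$ is
strictly increasing on $[0,s_*]$. Hence $s_0=s$ and $s_1=1-s$, and the second claim of that proposition applies.
\qed

\vskip4mm
{\bf Proof of Theorem 1.5.} We may assume that $\EE_L(\mu+\nu)$ is finite. The pair $\alpha = \beta = C_p^{-q}$
is of type I for $p \geq 2$ and of type II for $p<2$. Apply Proposition 3.1 with $\lambda = \mu+\nu$, and then
Corollary 5.2 with $c = C_p^q$, so that $\ell = f_0+f_1$ and $c^{p-1} = C_p^p$. By Proposition 3.2, we obtain the
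first inequality in (1.6) and its homogeneous version. The second one is Proposition 2.1.
\qed

\vskip4mm
{\bf Remark 8.1.} The atoms in the examples are not essential for Theorems 1.2 and 1.3. By Jensen's inequality,
convolving $\mu$ and $\nu$ with the same Gaussian measure does not increase the right-hand side of (1.4), and for
a small variance it changes the left-hand side only slightly. So the same constants are optimal for smooth positive
densities on $\R^n$.

\vskip4mm
{\bf Remark 8.2.} Keeping the term $\theta(t)\nu$ in the argument of \cite{L} and \cite{B-G} does not by itself
give the constant $p$ in (1.3). In the notation of Section 5, it leads to the bound
$$
W_p^p \leq \int |w|^p \int_0^1 \theta'(t)^p\,f_{\theta(t)}^{1-p}\,dt\,dx.
$$
Suppose that the inner integral is at most $C^p\,(f_0+f_1)^{1-p}$ for all values of $f_0$ and $f_1$. Averaging the
cases $(1,0)$ and $(0,1)$ and applying Jensen's inequality, we get
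$$
C \, \geq \, \int_0^1 \Big(\frac{\theta^{1-p}+(1-\theta)^{1-p}}{2}\Big)^{1/p}\,d\theta \, > \, p.
$$
For $p=2$, this integral equals $\pi/\sqrt{2}$.

\vskip4mm
We conclude with a consequence for the centered averages
$$
M_\rho\vp(\tau) = \frac{1}{2\rho(\tau)}\int_{\tau-\rho(\tau)}^{\tau+\rho(\tau)} \vp(m)\,dm.
$$
Without restrictions on the radius $\rho$, the supremum of their norms on $L^q(\R)$ is the norm of the centered
Hardy--Littlewood maximal operator, which equals $p$ by a recent theorem of J. Madrid \cite{M}.

\vskip4mm
{\bf Corollary 8.3.} {\sl The supremum of the norms of $M_\rho$ on $L^q(\R)$ over all functions
$\rho:\R \rightarrow (0,\infty)$ with $\|\rho\|_{\rm Lip} \leq 1$ is equal to $2^{-1/q}\,C_p$.
}

\vskip3mm
{\bf Proof.} Apply (6.1) with $m_0 = \tau+\rho$, $m_1 = \tau-\rho$ and $\Lambda(u,v) = C_p^{-q}(u+v)$. This gives
the upper bound for piecewise linear $\rho$ and positive continuous $\vp$. The general case follows by approximation
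and Fatou's lemma. Conversely, the polygonal line from Proposition 7.1 with $\ep=0$ corresponds to
$\rho(\tau) = \frac{1}{2}+|\tau-\frac{1}{2}|$. If the norm of this $M_\rho$ is written as $(2\alpha)^{-1/q}$, then
(7.1) holds with $\beta=\alpha$ and $\ep=0$. As in that proof, $(\alpha,\alpha) \in \A_p$, that is,
$\alpha \leq C_p^{-q}$.
\qed

\vskip5mm
\end{document}
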